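# Sharp Variance and Contraction Bounds for Marginalized Off-policy Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang et al. (2022) showed that every multi-step off-policy operator is a marginalized operator, and that in deterministic environments marginalization lowers the variance of estimates built from a single random time step. They left open the comparison of estimates that sum over a trajectory. We give a sharp comparison that covers stochastic environments and history-dependent traces, with constants independent of the horizon. When the weights are averaged under the law that generates the data, marginalization never increases the variance at the fixed point. Elsewhere it adds to the standard deviation at most a term linear in the Bellman error. For importance sampling, it multiplies the worst-case variance by at most 4, and this constant is optimal. With the original discounted weights and unstopped trajectories, the loss can instead be exponential. We also determine exactly which marginalized operators are multi-step operators, and which one contracts fastest under a cap on the weights.

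## 1 Introduction

Off-policy evaluation estimates the value of a target policy $\pi$ from trajectories of a behavior policy $\mu$. Most methods do so by reweighting temporal-difference (TD) errors. The weights determine both how fast the expected update contracts and how noisy the sampled update is (Munos et al., 2016; Rowland et al., 2020a).

There are two standard kinds of weights. *Multi-step* methods multiply trace coefficients along the trajectory (Precup et al., 2000; Munos et al., 2016; Daley et al., 2023). *Marginalized* importance sampling (IS) uses a function of the current state-action pair (Liu et al., 2018; Xie et al., 2019). Tang et al. (2022) connected the two through marginalized operators. They proved that this class contains all multi-step operators, and gave one example where the inclusion is strict and one where it is not. For deterministic transitions and rewards, they also proved variance reduction for estimates that use one TD error at a random time.

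The estimates used in practice sum the TD errors of a whole trajectory, and Tang et al. leave their variances uncompared. The difficulty is that each term is conditioned on a different variable. Each term becomes less variable (Rowland et al., 2020b; van Hasselt et al., 2021), but the covariances can grow enough to reverse the overall order (Liu et al., 2020). The general guarantees we know of either assume an ordering of these covariances or lose a factor of the horizon.

We sharpen both parts of the result of Tang et al. Section 3 replaces their two examples by a necessary and sufficient condition, and finds the fastest operator under any cap on the weights. Section 4 contains our main result, Theorem 1, a horizon-free comparison of trajectory-based estimates, together with matching examples. Section 5 derives the optimal trade-off between contraction rate and variance at the fixed point.

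Our results concern finite MDPs and exact weights. We do not analyze the error of learning the weights from data. All proofs are in Appendix A.

## 2 Background

### 2.1 Markov decision processes

Let $\mathcal Z=\mathcal X\times\mathcal A$ be a finite set of state-action pairs, and let $\gamma\in(0,1)$. Given the past, the reward $r_t$ and next state $x_{t+1}$ have a joint law that depends only on $z_t=(x_t,a_t)$. Rewards have finite variance. We assume $\operatorname{supp}\pi(\cdot|x)\subset\operatorname{supp}\mu(\cdot|x)$ and write $\rho(x,a)=\pi(a|x)/\mu(a|x)$.

Let $P^\pi,P^\mu$ be the transition matrices on $\mathcal Z$, and let $\mathcal T^\pi$ be the Bellman operator, with fixed point $Q^\pi$. For a Q-function $Q$, define
$$\hat\Delta_t=r_t+\gamma\sum_a\pi(a|x_{t+1})Q(x_{t+1},a)-Q(z_t),\qquad \Delta=\mathcal T^\pi Q-Q .$$
Given $z_t=z$, the TD error $\hat\Delta_t$ has mean $\Delta(z)$. We denote its variance by $\sigma^2(z)$.

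A *terminal* state is an absorbing state with zero reward. We call the MDP *layered* if, from the starting pair, each non-terminal pair can be visited at only one time step. Finite-horizon problems whose state includes the time are layered.

### 2.2 Multi-step and marginalized operators

Fix a starting pair $z_0$. A trace coefficient $c_t$ is any real function of $(z_0,\dots,z_t)$. It is *Markovian* if $c_t=c(z_t)$. Put $C_t=c_1\cdots c_t$ and $C_0=1$, and assume $\mathbb E\sum_t\gamma^t|C_t|<\infty$. IS uses $c=\rho$, and Retrace uses $c=\min(\bar c,\rho)$. Define
$$m_\gamma(z)=\sum_{t\ge0}\gamma^t\,\mathbb P(z_t=z),\qquad f^c(z)=\mathbb E\sum_{t\ge0}\gamma^tC_t\,\mathbb I[z_t=z].$$
For TD weights $w\in\mathbb R^{\mathcal Z}$, put $f^w=m_\gamma w$. The multi-step and marginalized operators are
$$\mathcal R^cQ(z_0)=Q(z_0)+\langle f^c,\Delta\rangle,\qquad \mathcal M^wQ(z_0)=Q(z_0)+\langle f^w,\Delta\rangle .$$
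We call $f^c$ and $f^w$ *flows*. As Tang et al. (2022) observed, $\mathcal R^c=\mathcal M^{w^c}$ for $w^c=f^c/m_\gamma$. They also showed that an operator with flow $f$ has local contraction rate
$$\eta(f)=\|e(f)\|_1,\qquad e(f)=\delta_{z_0}+\gamma(P^\pi)^Tf-f .$$
Indeed, its outputs at $z_0$ on inputs $Q_1,Q_2$ differ by $\langle e(f),Q_1-Q_2\rangle$. The operator is *contractive* if $\eta<1$ at every starting pair.

**Remarks on notation.** Expectations are under $\mu$, started at $z_0$, unless indicated otherwise. Weights and traces may depend on $z_0$. Operations on vectors are entrywise, with $0/0=0$ and $y^\pm=\max(\pm y,0)$. For a random variable $Y$, we write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and $\operatorname{sd}[Y]=\mathbb V[Y]^{1/2}$.

## 3 The Space of Marginalized Operators

We first decide when a marginalized operator has a multi-step equivalent. We then ask whether the additional operators contract any faster.

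### 3.1 Marginalized operators with multi-step equivalents

A *history* is a sequence $(z_0,\dots,z_t)$ with $t\ge1$ and positive probability. For $\mathcal B\subset\mathcal Z$, it is *$\mathcal B$-free* if $z_1,\dots,z_{t-1}\notin\mathcal B$. Given $w$, let $\tilde f=f^w-\delta_{z_0}$, let $\mathcal B_0=\emptyset$, and define
$$\mathcal B_{k+1}=\{z:\ \tilde f(z)=0\text{ and at most one $\mathcal B_k$-free history ends at }z\}.$$
These sets increase and stabilize at a set $\mathcal B$. It consists of the pairs at which a trace is forced to vanish.

**Proposition 1.**

(i) There are traces with $f^c=f^w$ if and only if every $z$ with $\tilde f(z)\ne0$ is the endpoint of a $\mathcal B$-free history.

(ii) The contractive multi-step operators coincide with the contractive marginalized operators if and only if every pair lies on a cycle of $P^\mu$. That is, for each $z$ there is $t\ge1$ with $(P^\mu)^t(z,z)>0$.

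The two examples in Section 3.3 of Tang et al. (2022), a chain and a two-cycle, fall on the two sides of (ii).

### 3.2 The fastest operator under a cap on the weights

**Proposition 2.** For any cap $\bar w\ge0$, the equation
$$g=\min\{m_\gamma\bar w,\ \delta_{z_0}+\gamma(P^\pi)^Tg\}\tag{1}$$
has a unique solution. It satisfies $g\ge0$ and $e(g)\ge0$. Let $w^\star=g/m_\gamma$.

(i) For all real weights $w\le\bar w$,
$$\eta(g)=1-(1-\gamma)\sum_zg(z)\ \le\ \eta(f^w)-\|e(f^w)^-\|_1 .$$

(ii) There is $\lambda:\mathcal Z\to[0,1]$ such that, for the Markovian trace $c=\lambda\rho$ and all $Q$,
$$\mathcal M^{w^\star}Q(z_0)=(1-\lambda(z_0))\,Q(z_0)+\lambda(z_0)\,\mathcal R^cQ(z_0).$$

Taking $\bar w=w^+$ shows that any weights $w$ can be replaced by weights $0\le w^\star\le|w|$ that contract at least as fast. The improvement is strict whenever $e(f^w)$ has a negative entry. This happens, for example, when $w$ restarts a trace at a pair that receives no inflow. By (ii), the replacement is a trace $0\le c\le\rho$ combined with a step size, both chosen for the starting pair.

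Taking $\bar w\equiv1$ gives an operator that contracts at least as fast as every multi-step operator with $C_t\le1$. These include Retrace with $\bar c=1$, tree backup, recursive Retrace and truncated IS.

**Related ideas.** Recursive clipping of occupancies, as in (1), was introduced by Huang et al. (2023) for finite-horizon learning under partial coverage. Van der Laan and Kallus (2026) study a discounted occupancy stopped at uncovered pairs. Proposition 2 adds that clipping is exactly optimal for the contraction rate, even against signed weights. Daley et al. (2023) prove that history-dependent traces with $0\le c_t\le\rho(z_t)$ are contractive, and ask whether this condition is necessary. Proposition 2 shows that, once a step size is allowed, violating it cannot improve the rate at a given size of the marginalized weights.

## 4 Understanding the Variance of Marginalized Estimates

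### 4.1 Stochastic estimates and sampling schemes

The trajectory-based estimates of Tang et al. (2022) are
$$\hat{\mathcal R}^c=Q(z_0)+\sum_{t\ge0}\gamma^tC_t\hat\Delta_t,\qquad \hat{\mathcal M}^{w^c}=Q(z_0)+\sum_{t\ge0}\gamma^tw^c(z_t)\hat\Delta_t.\tag{2}$$
Their comparison depends on the law under which the traces are averaged, so we make that law explicit.

A *sampling scheme* specifies a trajectory length $\zeta$, a conditioning variable $u_t$ and a weight $\beta_t$. The marginalized weight $b(u)$ is the average of $\beta_t$ over the visits to $u$:
$$m(u)=\mathbb E\sum_{t<\zeta}\mathbb I[u_t=u],\qquad b(u)=\frac1{m(u)}\,\mathbb E\sum_{t<\zeta}\beta_t\,\mathbb I[u_t=u].$$
With $b_t=b(u_t)$, the two estimates are
$$\hat R=Q(z_0)+\sum_{t<\zeta}\beta_t\hat\Delta_t,\qquad \hat M=Q(z_0)+\sum_{t<\zeta}b_t\hat\Delta_t.\tag{3}$$
We consider three schemes. Below, $\tau$ is an independent time with $\mathbb P(\tau=n)=(1-\gamma)\gamma^n$.

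| Scheme | $\zeta$ | $u_t$ | $\beta_t$ | $b_t$ |
|---|---|---|---|---|
| Time-indexed | $\infty$ | $(t,z_t)$ | $\gamma^tC_t$ | $\gamma^t\,\mathbb E[C_t\mid z_t]$ |
| Geometric | $\tau+1$ | $z_t$ | $C_t$ | $w^c(z_t)$ |
| Episodic | first time at a terminal state | $z_t$ | $\gamma^tC_t$ | $f^c(z_t)/m(z_t)$ |

The episodic scheme requires $\mathbb E\zeta<\infty$ and $Q=0$ at terminal states. The other two apply to every MDP. In all three, $\hat R$ and $\hat M$ are unbiased for $\mathcal R^cQ(z_0)$. They relate to (2) as follows.

- In the time-indexed and episodic schemes, $\hat R=\hat{\mathcal R}^c$. If the MDP is layered and $Q=0$ at terminal states, then also $\hat M=\hat{\mathcal M}^{w^c}$.
- In the geometric scheme, averaging $\hat M$ over $\tau$ gives $\hat{\mathcal M}^{w^c}$. Hence, in every MDP, an upper bound on $\mathbb V[\hat M]$ for this scheme also bounds $\mathbb V[\hat{\mathcal M}^{w^c}]$.

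From now on we assume that the total weight $W=\sum_{t<\zeta}|\beta_t|$ is square integrable. This holds, for instance, if $|c_t|\le1$ beyond some fixed time.

### 4.2 Comparison of trajectory-based estimates

Define
$$\Gamma=\mathbb E\sum_{t<\zeta}(\beta_t-b_t)^2\sigma^2(z_t),\qquad S^\pm=\sum_{t<\zeta}\big(\beta_t\Delta(z_t)\big)^\pm,\qquad S=S^++S^- .$$
The term $\Gamma\ge0$ measures the reward and transition noise that marginalization removes. The variables $S^\pm$ involve only the multi-step weights and the expected Bellman error, and $S\le\|\Delta\|_\infty W$.

**Theorem 1.** In each sampling scheme and for every $Q$,
$$\Big|\sqrt{\mathbb V[\hat M]+\Gamma}-\operatorname{sd}[\hat R]\Big|\ \le\ L:=\Big\|\sum_{t<\zeta}(\beta_t-b_t)\Delta(z_t)\Big\|_2 .$$
Moreover:

(i) For arbitrary traces, $L\le\|S^+\|_2+\|S^-\|_2\le\sqrt2\,\|S\|_2$.

(ii) For Markovian traces, $L\le\|S\|_2$.

(iii) For IS traces in the time-indexed or geometric scheme, $L\le\|\Delta\|_\infty\operatorname{sd}[W]$.

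The proof uses the fact that $\beta_t$ and $b_t$ are interchangeable against any function of the *entire future* of the trajectory. Marginalization therefore acts as a projection onto a filtration that runs backward in time. Martingale arguments then control all the covariances at once.

We state three consequences.

**Corollary 1 (fixed point).** At $Q=Q^\pi$, for arbitrary traces, $\mathbb V[\hat M]=\mathbb V[\hat R]-\Gamma$.

**Corollary 2 (nonnegative TD errors).** Suppose $c_t\ge0$ and $\hat\Delta_t\ge0$ almost surely. Let $s=\operatorname{sd}[\hat R]$ and $\theta=\mathcal R^cQ(z_0)-Q(z_0)$. Then, for all $1\le p<\infty$,
$$\operatorname{sd}[\hat M]\le s+\sqrt{s^2+\theta^2},\qquad \|\hat M-Q(z_0)\|_p\le p\,\|\hat R-Q(z_0)\|_p .$$

With $Q=0$ and nonnegative rewards, Corollary 2 says that the second moment of marginalized IS is at most 4 times that of per-decision IS. For horizon $H$, termwise conditioning and the Cauchy–Schwarz inequality give only the factor $H$.

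The next result compares the variances themselves and needs no sign condition.

**Corollary 3 (worst-case variance).** Fix an MDP and the two policies, and use IS traces in the time-indexed or geometric scheme. For every $\varepsilon>0$,
$$\sup_{Q:\,\|\mathcal T^\pi Q-Q\|_\infty\le\varepsilon}\mathbb V[\hat M]\ \le\ 4\sup_{Q:\,\|\mathcal T^\pi Q-Q\|_\infty\le\varepsilon}\mathbb V[\hat R].$$
The same holds if $Q=0$ and the suprema range over all rewards with values in $[-1,1]$.

### 4.3 Tightness of the comparison

The examples below are deterministic and layered, and use the time-indexed scheme.

**Proposition 3.** Fix $\gamma\in(0,1)$.

(i) Let $s\ge0$, $\theta>0$ and $\bar c\in[1,\infty]$. There is a sequence of MDPs and policies, with nonnegative rewards, $Q=0$ and $c=\min(\bar c,\rho)$, along which
$$\mathbb E\hat R\to\theta,\qquad \operatorname{sd}[\hat R]\to s,\qquad \operatorname{sd}[\hat M]\to s+\sqrt{s^2+\theta^2}.$$
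The factor $p$ in Corollary 2 is also optimal in this class.

(ii) The factor 4 in Corollary 3 cannot be replaced by any number below $4\gamma^2$. Hence 4 is the best constant valid for all discount factors.

In (i) we have $\Gamma=0$, $S^-=0$ and $S=\hat R$. So the first bound of Theorem 1(i) and the bound of Theorem 1(ii) are attained in the limit, for both IS and Retrace, at every ratio $s/\theta$. The case $s=0$ shows that no inequality $\mathbb V[\hat M]\le K\,\mathbb V[\hat R]$ holds for each $Q$ with a universal $K$. An additive term or a worst case is therefore necessary.

### 4.4 Discounted weights on unstopped trajectories

It remains to compare the two estimates in (2) when the MDP is not layered. The weights $w^c$ average over visits with a discount, whereas an unstopped trajectory produces visits without one. This mismatch can be costly even at the fixed point.

**Proposition 4.** Suppose that the possible visit times of each non-terminal pair differ by at most $n$. At $Q=Q^\pi$, for arbitrary traces,
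$$\mathbb V[\hat{\mathcal M}^{w^c}]\le\frac{(1+\gamma^n)^2}{4\gamma^n}\,\mathbb V[\hat{\mathcal R}^c].$$
For every $n\ge1$, equality is attained with nonzero variances, by IS and by Retrace. For every fixed $\gamma$, there is also a sequence of IS problems with $\mathbb V[\hat{\mathcal R}^c]\to0$ and $\mathbb V[\hat{\mathcal M}^{w^c}]\to\infty$.

The episodic scheme removes this loss by marginalizing $\gamma^tC_t$ instead of $C_t$. It estimates the same operator, its weights still depend only on the state-action pair, and Corollary 1 applies to it.

**Remarks on random-time estimates.** The determinism assumption of Tang et al. is not needed for their random-time result either. Given $z_\tau$, the variables $C_\tau$ and $\hat\Delta_\tau$ are independent. Thus $w^c(z_\tau)\hat\Delta_\tau=\mathbb E[C_\tau\hat\Delta_\tau\mid z_\tau,\hat\Delta_\tau]$, and conditioning cannot increase variance. This is the single-term argument of Rowland et al. (2020b) and van Hasselt et al. (2021).

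**Related work on conditional IS.** Liu et al. (2020) give examples where marginalized IS has larger variance than per-decision IS. They prove the opposite order under a condition on all pairwise covariances. Glasserman (1993) obtains variance reduction for sums conditioned on an increasing filtration, under positive-correlation hypotheses. Theorem 1 needs neither condition.

For IS traces in the time-indexed scheme, Corollary 1 recovers the known gap between the efficiency bounds of Markov and non-Markov models (Jiang and Li, 2016; Kallus and Uehara, 2020). The orthogonality of TD errors at $Q^\pi$ is standard, and Han et al. (2026) recently used it to bound the variance of randomly truncated returns at $Q^\pi$. Theorem 1 also applies away from $Q^\pi$, where this orthogonality fails.

## 5 Choosing TD Weights

Munos et al. (2016) discuss how traces should balance contraction against variance. At the fixed point, the preceding results reduce this question to a convex quadratic program.

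**Proposition 5.** Let $Q=Q^\pi$ and $\bar\eta\in[0,1)$. Consider all estimates $Q(z_0)+\sum_{t\le\tau}\beta_t\hat\Delta_t$, where $\beta_t$ is any real function of $(z_0,\dots,z_t)$ and $\sum_{t\le\tau}|\beta_t|$ is square integrable. Among those whose expected operator has local contraction rate at most $\bar\eta$, the least variance is
$$\min\Big\{\sum_z\frac{\sigma^2(z)\,g(z)^2}{m_\gamma(z)}\ :\ g\ge0,\ \ e(g)\ge0,\ \ (1-\gamma)\sum_zg(z)\ge1-\bar\eta\Big\}.$$
It is attained by $\beta_t=w(z_t)$, where $w=g/m_\gamma$ for a minimizer $g$.

A feasible $g$ solves (1) with $\bar w=g/m_\gamma$. By Proposition 2(ii), the optimal *operator* can thus be taken to be a damped multi-step operator with $0\le c\le\rho$. The benefit of marginalization lies in how that operator is *estimated*.

## 6 Conclusion

We have compared marginalized and multi-step operators in expressiveness, contraction rate and trajectory-based variance. The extra marginalized operators never contract faster at a given size of the weights. Marginalized estimates obey sharp, horizon-free variance bounds, provided that the weights are averaged under the sampling law.

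Two questions remain open. We proved the purely multiplicative bound of Corollary 3 only for IS traces, and do not know whether it extends to Retrace. We also do not know the best constant in front of $\|S\|_2$ when the traces are history-dependent and the Bellman errors change sign.

## Appendix A Proofs of theoretical results

### Proof of Proposition 1

Choosing traces is equivalent to choosing a number $C(\mathsf h)$ for each history $\mathsf h$, subject to one rule: if $C(\mathsf h)=0$, then $C$ vanishes on all extensions of $\mathsf h$. The $c_t$ are recovered as ratios of successive values, as in the appendix of Tang et al. (2022). Writing $t(\mathsf h)$ for the last time of $\mathsf h$, the equality $f^c=f^w$ reads
$$\sum_{\mathsf h\text{ ending at }z}\gamma^{t(\mathsf h)}\,\mathbb P(\mathsf h)\,C(\mathsf h)=\tilde f(z)\quad\text{for all }z,\tag{4}$$
with absolutely convergent sums.

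(i) Suppose (4) holds. We show by induction that $C$ vanishes on every history ending in $\mathcal B_k$. If this holds for $k$, then $C$ vanishes on all histories that are not $\mathcal B_k$-free. For $z\in\mathcal B_{k+1}$, at most one term of (4) remains, and it equals $\tilde f(z)=0$. This completes the induction. Only $\mathcal B$-free histories therefore contribute to (4), which proves necessity.

For sufficiency, set $C=0$ on all histories that meet $\mathcal B$ at some time $t\ge1$. This gives (4) on $\mathcal B$. If $z\notin\mathcal B$, then either $\tilde f(z)\neq0$ and at least one $\mathcal B$-free history ends at $z$, or $\tilde f(z)=0$ and at least two do. In both cases we can give these histories nonzero, absolutely summable terms with sum $\tilde f(z)$. Every prefix of such a history also has a nonzero value, so the rule is respected.

(ii) The map $Q\mapsto\Delta$ is onto, so two operators agree exactly when their flows agree at every starting pair.

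If $z_0$ lies on a cycle, infinitely many histories end at each reachable pair. Then $\mathcal B$ consists of the unreachable pairs, and (i) applies to every $w$.

If some $z_0$ lies on no cycle, then $f^c(z_0)=1$ for all traces started there. The marginalized operator $Q\mapsto\frac12(Q+\mathcal T^\pi Q)$ has rate at most $(1+\gamma)/2$ and flow $\frac12\delta_{z_0}$. It is therefore contractive and not a multi-step operator. ∎

### Proof of Proposition 2

The right side of (1) is a $\gamma$-contraction of $g$ in $\ell_1$ and preserves nonnegativity. So the solution exists, is unique and is nonnegative. Equation (1) gives $e(g)\ge0$, and hence
$$\eta(g)=\sum_ze(g)(z)=1-(1-\gamma)\sum_zg(z).$$

(i) Let $\mathcal K=\{z:g(z)=m_\gamma(z)\bar w(z)\}$. Outside $\mathcal K$ we have $e(g)=0$. Let $T=\inf\{t\ge0:z_t\in\mathcal K\}$ and $h(z)=\mathbb E_\pi[\gamma^T\mid z_0=z]$, with $\gamma^\infty=0$. Then $0\le h\le1$ and $h=1$ on $\mathcal K$. The vector $\psi=h-\gamma P^\pi h$ is nonnegative and vanishes outside $\mathcal K$.

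For every $f$ we have $\langle e(f),h\rangle=h(z_0)-\langle f,\psi\rangle$. Since $f^w\le g$ on $\mathcal K$,
$$\eta(g)=\langle e(g),h\rangle\le\langle e(f^w),h\rangle\le\|e(f^w)^+\|_1=\eta(f^w)-\|e(f^w)^-\|_1 .$$

(ii) Let $\lambda=g/(\delta_{z_0}+\gamma(P^\pi)^Tg)$, whose entries lie in $[0,1]$, and let $\Lambda=\operatorname{diag}(\lambda)$. Then $g=\lambda(z_0)\delta_{z_0}+\gamma\Lambda(P^\pi)^Tg$. For $c=\lambda\rho$, the Markov property gives $f^c=\sum_t(\gamma\Lambda(P^\pi)^T)^t\delta_{z_0}$. Hence $g=\lambda(z_0)f^c$. ∎

### Two lemmas on marginalization

For $t\ge\zeta$, set $u_t=\dagger$ and set all weights and TD errors to zero. Write $\Delta_t=\Delta(z_t)$ for $t<\zeta$, and $\Delta_t=0$ otherwise. Sums over $u$ range over $u\ne\dagger$ with $m(u)>0$. In each scheme $m(u)$ is finite. Let
$$\mathcal F_t=\sigma(u_0,\hat\Delta_0,\dots,u_{t-1},\hat\Delta_{t-1},u_t),\qquad \omega_t=(u_s,\hat\Delta_s)_{s\ge t}.$$
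In each scheme $\beta_t$ is $\mathcal F_t$-measurable. The law of $\omega_t$ given $\mathcal F_t$ depends only on the value of $u_t$. In the geometric scheme this uses the memorylessness of $\tau$.

Let $(y_t)$ be adapted, vanish for $t\ge\zeta$, and satisfy $\mathbb E\sum_t|y_t|<\infty$. Define
$$y^\circ(u)=\frac1{m(u)}\,\mathbb E\sum_ty_t\,\mathbb I[u_t=u],\qquad y^\circ(\dagger)=0,\qquad y^\circ_t=y^\circ(u_t).$$
This operation is linear, $|y^\circ|\le|y|^\circ$, and $\beta^\circ=b^\circ=b$.

**Lemma 1.** If $y\ge0$ and $F\ge0$, or if $\mathbb E\sum_t|y_tF(\omega_t)|<\infty$, then
$$\mathbb E\sum_ty_tF(\omega_t)=\mathbb E\sum_ty_t^\circ F(\omega_t).$$

*Proof.* Let $\bar F(u)=\mathbb E[F(\omega_t)\mid u_t=u]$. In the nonnegative case, conditioning the $t$-th term on $\mathcal F_t$ shows that both sides equal $\sum_um(u)y^\circ(u)\bar F(u)$. The integrable case follows by splitting $y$ and $F$ into positive and negative parts. ∎

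Taking $y=\beta$ and $F(\omega_t)=\hat\Delta_t$ shows that $\mathbb E\hat M=\mathbb E\hat R$.

The next lemma is a reversed-time form of the classical inequality for sums of conditional expectations (Burkholder et al., 1972; Garsia, 1973). Its proof is the classical convexity argument, with Lemma 1 in place of the tower property.

**Lemma 2.** Let $y\ge0$ and $G\ge0$. Put $Y=\sum_ty_tG(\omega_t)$ and $\tilde Y=\sum_ty^\circ_tG(\omega_t)$. Then $\|\tilde Y\|_p\le p\|Y\|_p$ for $1\le p<\infty$. If $Y\in L^2$, then $\|\tilde Y-Y\|_2\le\|Y\|_2$.

*Proof.* Lemma 1 gives $\mathbb E\tilde Y=\mathbb EY$. This settles $p=1$, and we may assume that this mean is finite. The tail $\tilde Y_t=\sum_{s\ge t}y_s^\circ G(\omega_s)$ is a fixed function of $\omega_t$ and decreases to zero almost surely.

Let $\phi\ge0$ be nondecreasing and let $\Phi(x)=\int_0^x\phi$. By convexity,
$$\Phi(\tilde Y)=\sum_t\big(\Phi(\tilde Y_t)-\Phi(\tilde Y_{t+1})\big)\le\sum_ty_t^\circ\,G(\omega_t)\,\phi(\tilde Y_t).$$
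Applying Lemma 1 and then $\tilde Y_t\le\tilde Y$ gives
$$\mathbb E\,\Phi(\tilde Y)\le\mathbb E\sum_ty_t\,G(\omega_t)\,\phi(\tilde Y_t)\le\mathbb E[Y\phi(\tilde Y)].\tag{5}$$

For $p>1$, take $\phi(x)=(x\wedge k)^{p-1}$, so that $\Phi(x)\ge(x\wedge k)^p/p$. By (5) and Hölder's inequality, $\|\tilde Y\wedge k\|_p\le p\|Y\|_p$. Letting $k\to\infty$ proves the first claim.

Finally, $\phi(x)=x$ in (5) gives $\mathbb E\tilde Y^2\le2\,\mathbb E[Y\tilde Y]$. Since $\tilde Y\in L^2$, this is the second claim. ∎

### Proof of Theorem 1

**Integrability.** Lemma 2 with $y=|\beta|$ and $G=1$ gives $\sum_t|b_t|\in L^2$. Hence $\mathbb E\sum_t(\beta_t^2+b_t^2)<\infty$. Let $\xi_t=\hat\Delta_t-\Delta_t$. It is $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, it has mean zero and uniformly bounded variance. So the series in (3) converge in $L^2$, and absolutely almost surely.

**Orthogonal decomposition.** Put $\epsilon_t=\beta_t-b_t$, so that $\epsilon^\circ=0$. Write
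$$\hat R=\hat M+N+D,\qquad N=\sum_t\epsilon_t\xi_t,\qquad D=\sum_t\epsilon_t\Delta_t .$$
Then $\mathbb EN=0$, $\mathbb EN^2=\Gamma$ and $\|D\|_2=L$. We claim that $\mathbb E[N\hat M]=0$.

The variables $\mathbb I[u_t=u]\epsilon_t\xi_t$, indexed by $(t,u)$, are orthogonal. Thus $N=\sum_uN_u$ in $L^2$, where $N_u=\sum_t\mathbb I[u_t=u]\epsilon_t\xi_t$.

Let $B_t=\sum_{s\ge t}b_s\hat\Delta_s$, a fixed function of $\omega_t$. The variable $\hat M-B_t$ is $\mathcal F_t$-measurable, so it is orthogonal to $\mathbb I[u_t=u]\epsilon_t\xi_t$. The number $\kappa(u)=\mathbb E[\xi_tB_t\mid u_t=u]$ is finite and depends only on $u$. Therefore
$$\mathbb E[N_u\hat M]=\sum_t\mathbb E\big[\mathbb I[u_t=u]\,\epsilon_t\,\xi_tB_t\big]=\kappa(u)\,m(u)\,\epsilon^\circ(u)=0 .$$
This proves the claim. It follows that
$$\mathbb V[\hat M]+\Gamma=\mathbb V[\hat M+N]=\mathbb V[\hat R-D].$$
The triangle inequality for standard deviations gives the first assertion of the theorem.

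**Part (i).** Apply Lemma 2 with $G=1$ and $y_t=(\beta_t\Delta_t)^\pm$, and call the resulting sums $\tilde S^\pm$. Since $\Delta_t$ is a function of $u_t$, linearity gives $\tilde S^+-\tilde S^-=\sum_tb_t\Delta_t$. Hence
$$D=(S^+-\tilde S^+)-(S^--\tilde S^-),$$
and $L\le\|S^+\|_2+\|S^-\|_2$. The second inequality follows from $(S^+)^2+(S^-)^2\le S^2$.

**Part (ii).** For Markovian traces, $\beta_{t+1}=\beta_tk(u_{t+1})$. Here $k=c$ in the geometric scheme, $k=\gamma c$ in the other two, and $k(\dagger)=0$. Define
$$J_t=\Delta_t+2\sum_{s>t}k(u_{t+1})\cdots k(u_s)\,\Delta_s,\qquad H_t=b_t\Delta_t+2\sum_{s>t}b_s\Delta_s .$$
Let $\bar J_t$ be $J_t$ with $k$ and $\Delta$ replaced by their absolute values. All three are fixed functions of $\omega_t$. Let $j(u)$ and $\bar j(u)$ be the conditional means of $J_t$ and $\bar J_t$ given $u_t=u$, and put
$$q(u)=\mathbb E\sum_t\beta_t^2\,\mathbb I[u_t=u].$$
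We omit those $u$ with $q(u)=0$, since $\beta_t=b_t=0$ there. For the others, $W\in L^2$ implies $\bar j(u)<\infty$.

Expanding the square gives $S^2=\sum_t\beta_t^2|\Delta_t|\bar J_t$, so
$$\mathbb ES^2=\sum_uq(u)\,|\Delta(u)|\,\bar j(u).\tag{6}$$
In the same way,
$$D^2=\sum_t\epsilon_t\beta_t\Delta_tJ_t-\sum_t\epsilon_t\Delta_tH_t .$$
Both series are absolutely bounded by a constant times the integrable variable $\big(\sum_t(|\beta_t|+|b_t|)\big)^2$. The second has mean zero by Lemma 1, because $\epsilon^\circ=0$. For the first, note that $\mathbb E\sum_t\epsilon_t\beta_t\mathbb I[u_t=u]=q(u)-m(u)b(u)^2$. Therefore
$$L^2=\sum_u\big(q(u)-m(u)b(u)^2\big)\,\Delta(u)\,j(u).\tag{7}$$
By Cauchy–Schwarz, $0\le q-mb^2\le q$. Also $|j|\le\bar j$. Comparing (7) with (6) gives $L^2\le\mathbb ES^2$.

**Part (iii).** For IS traces in either scheme, $k\ge0$ and $\mathbb E[k(u_{t+1})\mid\mathcal F_t]=\gamma$ on $\{t<\zeta\}$. Hence $|j|\le\frac{1+\gamma}{1-\gamma}\|\Delta\|_\infty$ and $\mathbb EW=(1-\gamma)^{-1}$. Equation (6) with $\Delta\equiv1$ gives $\mathbb EW^2=\frac{1+\gamma}{1-\gamma}\sum_uq(u)$. By (7),
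$$L^2\le\|\Delta\|_\infty^2\Big(\mathbb EW^2-\frac{1+\gamma}{1-\gamma}\,\mathbb E\sum_tb_t^2\Big).$$

In the time-indexed scheme, $\mathbb Eb_t=\gamma^t$, so $\mathbb E\sum_tb_t^2\ge(1-\gamma^2)^{-1}$. In the geometric scheme, $\sum_um(u)b(u)=\sum_um(u)=(1-\gamma)^{-1}$, so Cauchy–Schwarz gives $\mathbb E\sum_tb_t^2\ge(1-\gamma)^{-1}\ge(1-\gamma^2)^{-1}$.

In both cases the subtracted term is at least $(1-\gamma)^{-2}=(\mathbb EW)^2$. Thus $L^2\le\|\Delta\|_\infty^2\,\mathbb V[W]$. ∎

### Proof of Corollaries 1–3

At $Q=Q^\pi$ we have $\Delta=0$, so $L=0$. This proves Corollary 1.

For Corollary 2, apply Lemma 2 with $y=\beta$ and $G(\omega_t)=\hat\Delta_t$. Then $Y=\hat R-Q(z_0)$ and $\tilde Y=\hat M-Q(z_0)$, which gives the $L^p$ bound. Moreover,
$$\operatorname{sd}[\tilde Y]\le\operatorname{sd}[Y]+\|\tilde Y-Y\|_2\le s+\sqrt{s^2+\theta^2}.$$

For Corollary 3, let $s_*^2$ be the supremum of $\mathbb V[\hat R]$. The functions $Q=Q^\pi\mp\varepsilon/(1-\gamma)$ are admissible, and their TD errors equal those of $Q^\pi$ plus $\pm\varepsilon$. Up to additive constants, their estimates are $\hat R_*\pm\varepsilon W$, where $\hat R_*$ is the estimate at $Q^\pi$. The average of these two variances is $\mathbb V[\hat R_*]+\varepsilon^2\mathbb V[W]$. Hence $\varepsilon\operatorname{sd}[W]\le s_*$, and Theorem 1(iii) gives $\operatorname{sd}[\hat M]\le2s_*$ for every admissible $Q$.

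In the version with $Q=0$, we have $\|\Delta\|_\infty\le1$, and the reward $r\equiv1$ gives $\hat R=W$. The same conclusion follows. ∎

### Proof of Proposition 3

**A merging chain.** The chain of length $n$ has states $\mathsf x_1,\dots,\mathsf x_n$ and $\mathsf y_1,\dots,\mathsf y_n$, and a terminal state $\mathsf x_{n+1}=\mathsf y_{n+1}$. The starting pair leads to $\mathsf x_1$. At $\mathsf x_j$, the action *wait* leads to $\mathsf x_{j+1}$ and the action *enter* leads to $\mathsf y_j$. At all other states both policies take the same single action, and $\mathsf y_j$ leads to $\mathsf y_{j+1}$. The reward is $R_j$ at $\mathsf y_j$ and zero elsewhere.

Let $I$ be the index at which the agent enters. Let $K_i$ be the cumulative trace just after entering at $i$, which then stays constant. The state $\mathsf y_j$ is visited at time $j+1$ exactly when $I\le j$. So, for $Q=0$,
$$\hat R=\sum_{j=I}^n\gamma^{j+1}R_jK_I,\qquad \hat M=\sum_{j=I}^n\gamma^{j+1}R_j\bar K_j,\qquad \bar K_j=\mathbb E[K_I\mid I\le j].\tag{8}$$
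The power functions used below are the usual near-extremizers of Hardy's inequality (Hardy et al., 1952).

**Part (i).** Choose $\mu$ so that $I$ is uniform on $\{1,\dots,n\}$, and let $\pi(\text{enter}\mid\mathsf x_i)=\delta^{n-i}$. As $\delta\to0$, each ratio $K_i/\delta^{n-i}$ has a finite positive limit. Thus $K_i/K_j\to0$ for $i<j$, and $\bar K_j/K_j\to1/j$.

Fix $p>1$ and $0<\alpha<1/p$. Let $\chi(v)=\theta(1-\alpha)v^{-\alpha}$ and $R_j=\chi(j/n)/(\gamma^{j+1}K_j)$. By (8), as $\delta\to0$, for each of the finitely many values of $I$,
$$\hat R\to\chi(I/n),\qquad \hat M\to\sum_{j=I}^n\frac{\chi(j/n)}{j}.$$
Write $I=\lceil nU\rceil$ with $U$ uniform on $(0,1)$. As $n\to\infty$, these limits converge almost surely to
$$\chi(U)\qquad\text{and}\qquad\int_U^1\frac{\chi(v)}v\,dv=\frac{\chi(U)-\chi(1)}{\alpha}.$$
Since $\chi$ is decreasing, both sequences are bounded by $(1+1/\alpha)\chi(U)\in L^p$. So the convergence also holds in $L^p$.

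Take $p=2$. The variable $\chi(U)$ has mean $\theta$ and standard deviation $s=\theta\alpha/\sqrt{1-2\alpha}$. This takes every positive value as $\alpha$ ranges over $(0,1/2)$. The second limit has standard deviation
$$\frac s\alpha=\frac{\theta\alpha+\theta(1-\alpha)}{\sqrt{1-2\alpha}}=s+\sqrt{s^2+\theta^2}.$$
A diagonal sequence proves the claim for $s>0$. Letting $\alpha\to0$ gives the case $s=0$.

For general $p>1$, let $\alpha\uparrow1/p$. Then $\|\chi(U)\|_p\to\infty$ while $\chi(1)$ stays bounded, so the ratio of the two $L^p$ norms tends to $p$. For $p=1$ the two norms are equal.

**Part (ii).** Use the chain of length $(n+1)\ell$ with $R_j=1$. For $i=1,\dots,n$, choose the policies so that
$$\mathbb P_\mu(I=i\ell)=\delta,\qquad \mathbb P_\pi(I=i\ell)=\nu\, i^{-1/2}\gamma^{-i\ell}.$$
Here $\nu>0$ is fixed so that the latter probabilities sum to less than one. With the remaining probability, each policy never enters. Then $K_{i\ell}=\nu\, i^{-1/2}\gamma^{-i\ell}/\delta$, and before entry the cumulative trace is at most $(1-n\delta)^{-1}$.

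Let $A=\nu/(1-\gamma)$, and send $\delta\to0$ with all else fixed. We have $W=A\,i^{-1/2}/\delta+O(1)$ on $\{I=i\ell\}$, and $W=O(1)$ if the agent never enters. Hence
$$\delta\,\mathbb EW^2\to A^2\sum_{i=1}^n\frac1i .$$
In both versions of Corollary 3, with $\varepsilon=1$, all admissible TD errors satisfy $|\hat\Delta_t|\le1$. In the first version this is because the MDP is deterministic. So $\sup\mathbb V[\hat R]\le\mathbb EW^2$.

Now take $Q=0$, which is admissible. For $k\ell\le j<(k+1)\ell$ we have $\bar K_j\ge K_{k\ell}/k$. By (8), on $\{I=i\ell\}$,
$$\hat M\ge\frac{A\gamma(1-\gamma^\ell)}{\delta}\sum_{k=i}^nk^{-3/2}\ge\frac{2A\gamma(1-\gamma^\ell)}{\delta}\big(i^{-1/2}-(n+1)^{-1/2}\big).$$
Also $0\le\mathbb E\hat M\le(1-\gamma)^{-1}$, and $\sum_{i\le n}(i^{-1/2}-(n+1)^{-1/2})^2\ge\sum_{i\le n}1/i-4$. Therefore
$$\liminf_{\delta\to0}\frac{\sup\mathbb V[\hat M]}{\sup\mathbb V[\hat R]}\ge4\gamma^2(1-\gamma^\ell)^2\Big(1-\frac4{\sum_{i\le n}1/i}\Big).$$
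Let $n,\ell\to\infty$. ∎

### Proof of Proposition 4

Sums below range over reachable non-terminal pairs. Define $m_1$ and $m_{\gamma^2}$ as $m_\gamma$, with $\gamma$ replaced by $1$ and by $\gamma^2$. At $Q^\pi$ the TD errors are martingale differences. Using Cauchy–Schwarz for the last step,
$$\mathbb V[\hat{\mathcal M}^{w^c}]=\sum_z\sigma^2(z)f^c(z)^2\frac{m_{\gamma^2}(z)}{m_\gamma(z)^2},\qquad \mathbb V[\hat{\mathcal R}^c]=\mathbb E\sum_t\gamma^{2t}C_t^2\sigma^2(z_t)\ge\sum_z\frac{\sigma^2(z)f^c(z)^2}{m_1(z)} .$$
It suffices to bound $m_1m_{\gamma^2}/m_\gamma^2$ at each $z$.

Let $X$ equal $\gamma^t$ with probability $\mathbb P(z_t=z)/m_1(z)$. The ratio is then $\mathbb EX^2/(\mathbb EX)^2$. By assumption $X\in[a\gamma^n,a]$ for some $a>0$, so $(a-X)(X-a\gamma^n)\ge0$. This gives Kantorovich's inequality,
$$\mathbb EX^2\le a(1+\gamma^n)\,\mathbb EX-a^2\gamma^n\le\frac{(1+\gamma^n)^2}{4\gamma^n}(\mathbb EX)^2,$$
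where the last step is the AM–GM inequality.

For equality, let the starting pair lead to a state with three actions.

- *Long* reaches a state $\mathsf y$ at time $n+2$ through a corridor. It has probability $q$ under $\mu$ and $Kq$ under $\pi$.
- *Short* reaches $\mathsf y$ at time $2$. It has probability $q\gamma^n$ under $\mu$ and $Kq\gamma^{2n}$ under $\pi$.
- *Quit* ends the episode and has the remaining probability.

Here $q$ and $Kq$ lie in $(0,1/2]$. All other states have one action. At $\mathsf y$ the reward is $\pm1$ with equal probability, and the episode ends. All other rewards are zero, so $Q^\pi=0$.

With IS traces, $\gamma^tC_t=K\gamma^{n+2}$ on arrival at $\mathsf y$ by either route, and $w^c(\mathsf y)=K(1+\gamma^n)/2$. Thus
$$\mathbb V[\hat{\mathcal R}^c]=K^2q\,\gamma^{2n+4}(1+\gamma^n),\qquad \mathbb V[\hat{\mathcal M}^{w^c}]=\tfrac14K^2q\,\gamma^{n+4}(1+\gamma^n)^3,$$
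which is the claimed ratio. For $K=1$, Retrace with $\bar c\ge1$ has the same traces on both routes.

Finally, take $K=\gamma^{-3n/2}$ and $q=1/(2K)$. As $n\to\infty$, the two variances are of order $\gamma^{n/2}$ and $\gamma^{-n/2}$ respectively. ∎

### Proof of Proposition 5

Let $f^\pi=(I-\gamma(P^\pi)^T)^{-1}\delta_{z_0}$, which is feasible. Every feasible $g$ satisfies
$$f^\pi-g=(I-\gamma(P^\pi)^T)^{-1}e(g)\ge0 .$$
So the feasible set is compact, and the minimum is attained. By the support assumption, feasible points vanish wherever $m_\gamma$ does.

For a feasible $g$, the weights $\beta_t=(g/m_\gamma)(z_t)$ have flow $g$ and rate $1-(1-\gamma)\sum_zg(z)\le\bar\eta$. Their variance is $\sum_z\sigma^2(z)g(z)^2/m_\gamma(z)$.

Conversely, take any admissible $\beta$. Its expected operator has flow $f(z)=\mathbb E\sum_{t\le\tau}\beta_t\mathbb I[z_t=z]$. By orthogonality of the TD errors and Cauchy–Schwarz, its variance is
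$$\mathbb E\sum_{t\le\tau}\beta_t^2\sigma^2(z_t)\ge\sum_z\frac{\sigma^2(z)f(z)^2}{m_\gamma(z)}.$$
Proposition 2 with $\bar w=f^+/m_\gamma$ yields $g$ with $0\le g\le|f|$, $e(g)\ge0$ and $\eta(g)\le\eta(f)\le\bar\eta$. This $g$ is feasible, and its objective value is at most the variance above. ∎
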